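# Counterfactual Prediction Under Selective Confounding When Cases Change Between Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under selective confounding, some confounders are recorded only for cases that are denied the desired treatment. Kiani et al. learn counterfactual predictors in this setting from decisions that were later reversed. They assume that a reversal corrects an error and does not reflect a change in the case. We ask how much change can be tolerated. Each case evolves as a hidden Markov process on an unrestricted state space, with jump rate at most $\eta$ per review interval. Each review upholds the decision with an unknown, state-dependent probability in $[d_-,d_+]$. We prove that the counterfactual risk is identified if and only if
$$\eta<\pi-\arcsin\frac{d_+-d_-}{d_++d_-}.$$
Below this threshold, the ambiguity decays geometrically with the number of reviews. At the threshold, there are already data compatible with every risk from 0 to 1 for the removed cases. We also give a doubly robust predictor and determine the minimax exponent of estimation.

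## 1 Introduction

Decision-makers in child welfare, intensive care and criminal justice need to know what would happen to a case if they did not intervene. Historical data answer this question poorly. The relevant outcome is missing for those who received the intervention, and the reasons for the decision are often documented for them alone. Kiani et al. [1] call this *selective confounding*. Their remedy uses *dual-treatment* samples, such as children who are removed from home and soon returned. These children have both a complete file and an in-home outcome.

A reversal has two possible explanations: the removal was a mistake, or the family's circumstances changed. The method of [1] assumes the first and restricts attention to stays of at most 30 days. However, a review favors exactly those cases that have improved. Even rare changes can therefore account for many early returns. In the example of Section 5, a change that affects one family in ten before the first hearing makes a risk of 1 look like 0.58.

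This paper asks when the risk at the time of removal can still be recovered. The changes are never observed, and each child contributes only one outcome. We find that the answer depends on how often cases are reviewed, in the manner of a Nyquist rate. For regularly spaced hearings, a rate of at most $\pi/2$ changes per interval always suffices, and a rate of $\pi$ never does. The exact threshold between these values depends on how selective the review is.

Below the threshold, the bias is removed by weighting each returned child according to the length of the stay. The weights require no model of the changes and no variation among decision-makers. The final predictor can still be a linear regression. We show that such weights attain the minimax exponent with logarithmically many hearings.

## 2 Setup

**Selective Confounding:** The desired treatment is $a_1$, keeping the child at home. Its potential outcome is $Y_{a_1}\in[0,1]$, and the target is $\nu(x)=\mathbb E(Y_{a_1}\mid X=x)$. The features $X$ are always recorded, while $Z$ is recorded only after removal. The initial decision may be confounded in any way. With $\mu(x,z)=\mathbb E(Y_{a_1}\mid X=x,Z=z,T\ne a_1)$, we have
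$$\nu(x)=\mathbb E\big[\mathbb I_{a_1}Y+\mathbb I_{\ne a_1}\mu(X,Z)\mid X=x\big].\tag{1}$$

**Data:** Cases are i.i.d. A child kept at home yields $X$ and $Y=Y_{a_1}$. A child removed at time 0 has hearings at times $1,2,\dots$, is returned at hearing $N$, and then has outcome $Y\in[0,1]$. Suppose cases are followed for $K\le\infty$ hearings. Those with $N\le K$ are dual-treatment samples ($T=a_3$) and yield $(X,Z,N,Y)$. The other removed cases ($T=a_2$) yield $(X,Z)$.

**Assumptions:** Fix $\eta>0$ and $0<d_-\le d_+<1$. Given removal and the file $(x,z)$, a hidden state $U_t$ satisfies the following.

- *A1 – Bounded Shift:* $U_t$ is a time-homogeneous Markov jump process with rates at most $\eta$. Equivalently, its generator is $\eta(S-I)$ for a Markov kernel $S$.
- *A2 – Uniform Review:* At each hearing, a child in state $u$ stays in care with probability $d(u)\in[d_-,d_+]$, using independent randomness.
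- *A3 – Recorded Confounders:* The file determines how the review would treat the unchanged case: $d(U_0)=d_0(x,z)$.
- *A4 – Consistency:* For one function $m$ with values in $[0,1]$, we have $\mathbb E(Y_{a_1}\mid U_0)=m(U_0)$ and $\mathbb E(Y\mid N,U_N)=m(U_N)$.

The state space, the law $\alpha$ of $U_0$, and $S,d,m$ are unknown and may depend on $(x,z)$. Assumption A3 plays the role of training ignorability in [1]. Assumption A4 allows harm that develops during the stay, but excludes an instantaneous effect of removal. If the state never changes, then $\mathbb E(Y\mid X,Z,T=a_3)=\mu(X,Z)$, which is the case of negligible treatment effect in [1].

**Miscellaneous notation:** We write $\mathbb E_{x,z}$ for expectation given removal and the file. The odds of reversal for an unchanged case are $o=(1-d_0)/d_0$, and they are at least $o_-=(1-d_+)/d_+$. Put
$$\beta=\arcsin\frac{d_+-d_-}{d_++d_-},\qquad \eta^*=\pi-\beta,\qquad R=\sqrt{d_+}.$$
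Let $P=e^{\eta(S-I)}$, let $D$ be multiplication by $d$, and let $M=DP$. These operators act on bounded measurable complex functions with the supremum norm. Any $M$ arising from A1 and A2 is called *admissible*.

## 3 Related Work

Selective labels are commonly handled through differences between decision-makers. These support the evaluation of predictors [2] and instrumental variable bounds [3, 4], which refine the worst-case bounds of Manski [5]. Point identification needs further restrictions on the confounding [4]. Our setting may have a single decision-maker.

Follow-up designs recover some of the missing outcomes directly. Levis et al. [6] obtain identification and efficient estimators when the second sampling stage is ignorable. Miao et al. [7] allow nonignorable callbacks if the outcome affects the response odds equally at the first two calls. In both works, the outcome being sought stays fixed during follow-up. Here it changes, and the change influences who is observed.

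Separating error from true change is an old problem in panel studies [8], but those studies measure each unit repeatedly. Phase-type models [9] describe a single exit time and exit type, but they fit a hidden chain with a chosen number of states. Aliasing of Markov chains is also classical [10, 11]. For an observed finite chain, rates below $\pi$ per sampling interval make the generator the principal logarithm of the transition matrix. Our chain is hidden, has no bound on its size, and is selectively thinned at each hearing. To our knowledge, the threshold $\eta^*$ and the minimax exponent below it are new.

Several tools come from elsewhere. Locating a spectrum by adding the angles through which operators turn vectors is due to Krein [12], and $\beta$ is the angle in Kantorovich's inequality. Harmonic measure is known to govern analytic continuation from noisy data [13]. Our lower bound follows the duality approach of Polyanskiy and Wu [14]. The two-stage regression follows [15, 16].

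The closest work is Kiani et al. [1]. Their error bounds contain an additive label error $\Delta$, which need not vanish when cases change. Under A1–A4 we replace it by a geometrically small term, and we determine exactly when this is possible.

## 4 Methodology

We first explain why the existing labels fail. We then present the threshold, the predictor and its limits. All proofs are in the Appendix.

### 4.1 Short-Stay Predictor

The direct approach replaces $\mu$ in (1) by $\mathbb E_{x,z}(Y\mid N\le K)$. This averages $m(U_N)$, whereas the target averages $m(U_0)$. The two can differ even for $K=1$.

Algorithm 1 of [1] instead labels dual-treatment samples with $\omega(X)=\mathbb E(Y\mid X,T=a_1)$. Substituting $\omega(X)$ for $\mu(X,Z)$ in (1) returns $\omega(x)$. With exact regressions, this reproduces the confounded standard predictor.

### 4.2 Counterfactual Predictors

#### 4.2.1 Weights for Dual-Treatment Samples

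For $c\in[0,1]$, let $g_c=(1-d)(m-c)$. For every $k\ge1$,
$$\begin{aligned}\mathbb E_{x,z}\big[\mathbb I_{N=k}(Y-c)\big]&=\mathbb E_{x,z}\big[d(U_1)\cdots d(U_{k-1})\,g_c(U_k)\big]\\&=\alpha PM^{k-1}g_c\\&=d_0^{-1}\alpha M^kg_c.\end{aligned}\tag{2}$$
The first line uses A2 and A4, the second uses A1, and the third uses A3. At $k=0$, the last expression equals $o(\mu-c)$. The task is therefore to extend an observed sequence one step backward, to a hearing held at the moment of removal.

Take a real polynomial $F(\zeta)=1-\sum_{k=1}^Kw_k\zeta^k$. Give a removed case the weight $W=w_N$ if $N\le K$, and $W=0$ otherwise. Define
$$\varepsilon(F)=\sup_{M\text{ admissible}}\|F(M)\|,\qquad V(F)=1+\sum_{k=1}^Kw_k^2d_+^k.$$
Summing (2), and using $|g_c|\le1$ and $\mathbb P(N=k)\le d_+^{k-1}$, gives
$$\big|\mathbb E_{x,z}[W(Y-c)]-o(\mu-c)\big|\le\frac{\varepsilon(F)}{d_-},\qquad \mathbb E_{x,z}W^2\le\frac{V(F)}{d_+}.\tag{3}$$

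**Theorem 1.** *Under A1–A4 with unlimited follow-up, $\nu$ is identified if and only if $\eta<\eta^*$. More precisely:*

1. *Let $\eta<\eta^*$. There are $C<\infty$, $\theta<1$ and weight polynomials $F_K$ of degree at most $K$, depending only on $(\eta,d_-,d_+)$, with $\varepsilon(F_K)\le C\theta^K$. Two models with the same data law through $K$ hearings satisfy $|\nu(X)-\nu'(X)|\le C\theta^K$ almost surely.*
2. *Let $\eta\ge\eta^*$. There is a single law of $(N,Y)$ that is compatible with every $\mu\in[0,1]$. If every file has this law, then $\nu(x)$ can be any point of the worst-case interval*
$$\big[\,\mathbb E(\mathbb I_{a_1}Y\mid X=x),\ \mathbb E(\mathbb I_{a_1}Y+\mathbb I_{\ne a_1}\mid X=x)\,\big].$$
*For follow-up of $K$ hearings, the same holds with at most $8K+4$ hidden states.*

The threshold has a geometric meaning. In a suitable Hilbert space, one interval of change turns a function by an angle of at most $\eta$, and one review adds at most $\beta$. When these angles sum to $\pi$, the possible eigenvalues of $M$ form a closed curve around 0. A mixture of cases along this curve can carry a signal at time 0 that cancels at every hearing.

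When $\eta<\log2$, the weights can be taken to be binomial:
$$F(\zeta)=(1-\zeta/d_+)^K,\qquad \varepsilon(F)\le\Big(1-\frac{d_-}{d_+}(2e^{-\eta}-1)\Big)^K.\tag{4}$$

#### 4.2.2 Doubly-Robust (DR) Predictor

By (3), regressing $W$ and $WY$ on the file approximates $o$ and $o\mu$. This suggests the following modification of the DR algorithm of [1].

> **Algorithm 1: DR prediction with length-of-stay weights**
>
> **Input:** the data, split into two halves, and a weight polynomial $F$.
>
> **Stage 1:** On the removed cases of one half, regress $W$ and $WY$ on $(X,Z)$. Let $\hat o$ be the maximum of the first fit and $o_-$. Let $\hat\mu$ be the second fit divided by $\hat o$, clipped to $[0,1]$.
>
> **Stage 2:** On the other half, regress on $X$ the pseudo-outcome
> $$\Phi=\mathbb I_{a_1}Y+\mathbb I_{\ne a_1}\Big[\hat\mu+\frac W{\hat o}(Y-\hat\mu)\Big].$$
>
> **Prediction:** Exchange the halves and average the two fits.

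**Theorem 2.** *Suppose Stage 2 returns $\hat\nu(x)=\sum_i\ell_i\Phi_i$, where the $\ell_i$ depend only on $x$ and the features $X_j$, as in linear regression. Conditionally on these features and on Stage 1,*
$$\begin{aligned}\mathbb E\big[(\hat\nu(x)-\nu(x))^2\big]\lesssim{}&\Big(\sum_i\ell_i\nu(X_i)-\nu(x)\Big)^2+V(F)\sum_i\ell_i^2\\&+\Big(\sum_i|\ell_i|\Big)\sum_i|\ell_i|\Big(e_\mu(X_i)\,e_o(X_i)+\varepsilon(F)^2\Big),\end{aligned}$$

where $e_\mu(x)=\mathbb E[\mathbb I_{\ne a_1}(\hat\mu-\mu)^2\mid X=x]$, $e_o$ is defined likewise, and the constant depends only on $d_\pm$. The first term is the bias of a regression with access to all true labels. The nuisance errors enter through their product. The label error is now $\varepsilon(F)$, and the price of reducing it is the variance factor $V(F)$.

### 4.3 Optimal Accuracy

To isolate the cost of change from that of regression, consider $n$ removed cases with the same file and unlimited follow-up. Let $\mathcal R_n$ be the minimax mean squared error for $\mu$ under A1–A4. Define the set of possible approximate eigenvalues by
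$$\Omega=\{\zeta\in\mathbb C:\lambda(\zeta)=0\},\qquad \lambda(\zeta)=\inf_{M\text{ admissible},\ \|f\|=1}\|Mf-\zeta f\|.$$
Let $\gamma$ be the probability that planar Brownian motion from 0 reaches the circle $|\zeta|=R$ without touching $\Omega$.

**Theorem 3.** *If $\eta<\eta^*$, then $0<\gamma<1$ and*
$$\mathcal R_n=n^{-\gamma+o(1)}.$$
*A clipped ratio $\sum_iW_iY_i/\sum_iW_i$ attains this exponent using $O(\log n)$ hearings. If $\eta\ge\eta^*$, then $\mathcal R_n=1/4$ for every $n$. Moreover, $\Omega$ contains*
$$\Omega_0=\{d\,e^{\eta(\xi-1)}:d_-\le d\le d_+,\ |\xi|\le1\},$$
*with equality when $\eta\le1$ or $d_-=d_+$.*

Without change, the first hearing alone gives error of order $1/n$. For every $\eta>0$, however, $\Omega$ contains the segment $[d_-,d_+]$. Hence, when $d_-<d_+$, arbitrarily slow change costs a fixed power of $n$.

The last result shows that neither the recorded confounders nor the regular schedule can simply be dropped.

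**Proposition 4.** *Let $d_-<d_+$. For every $\eta>0$, identification fails, already for finite chains, if either (a) A3 is dropped, or (b) hearings occur at times $s,s+1,s+2,\dots$ with $s>0$ and $s\ne1$.*

In particular, moving all hearings earlier by the same fraction of an interval destroys exact identification.

## 5 Worked Example

We illustrate the results with population values computed from (2). No empirical data are used.

**Setting:** Let $d_-=0.3$ and $d_+=0.9$, so that $\eta^*=5\pi/6$. With hearings every 30 days, the threshold corresponds to one change per 11.5 days. Suppose all removed children start in a state with $m=1$ and $d=0.9$, so that $\mu=1$. At rate $0.1$ they move permanently to a state with $m=0$ and $d=0.3$.

**Results:** The table compares the short-stay label with the weights (4).

| Hearings $K$ | 1 | 2 | 4 | 8 | 12 |
|---|---|---|---|---|---|
| $\mathbb E(Y\mid N\le K)$ | 0.58 | 0.54 | 0.51 | 0.49 | 0.49 |
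| $\mathbb E(WY)/\mathbb EW$ | 0.58 | 0.66 | 0.81 | 0.96 | 0.99 |

Longer stays make the unweighted label worse. With signed weights they correct it, at the cost of a growing variance.

## 6 Summary

Reversed decisions can identify counterfactual risk even when the reversals respond to unobserved changes. Under regular reviews this is possible exactly when $\eta<\pi-\beta$, and length-of-stay weights then attain the minimax exponent. The guarantees require time-homogeneous dynamics, a stable review policy, no instantaneous effect of removal, and a bound on $\eta$ from domain knowledge. We have not found $\Omega$ in closed form when $\eta>1$ and $d_-<d_+$, nor the joint minimax rate for continuous files.

## A Appendix

### A.1 Two Lemmas

Every admissible $M$ satisfies $\|M\|\le d_+$ and $\|M^{-1}\|\le e^{2\eta}/d_-$. Since $\lambda$ is 1-Lipschitz, $\Omega$ is a compact subset of the annulus $d_-e^{-2\eta}\le|\zeta|\le d_+$. Let $\mathcal A$ be the part of this annulus where $|\arg\zeta|\le\eta+\beta$. Let $\widehat\Omega$ be the union of $\Omega$ and the bounded components of its complement.

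**Lemma 1.** *We have $\Omega_0\subseteq\Omega\subseteq\mathcal A$. If $\eta\le1$ or $d_-=d_+$, then $\Omega=\Omega_0$.*

*Proof.* Let $S$ be the shift $j\mapsto j+1$ on the nonnegative integers, let $d$ be constant, and let $f(j)=\xi^j$ with $|\xi|\le1$. Then $Mf=de^{\eta(\xi-1)}f$, which gives $\Omega_0\subseteq\Omega$.

Now fix $\zeta\in\Omega$, $\rho>1$ and a small $\delta>0$. Choose $M$, $f$ and a state $u$ with $\|f\|=1$, $|f(u)|\ge1/2$ and $\|Mf-\zeta f\|\le\delta$. Define the finite measure
$$\sigma=\sum_{j\ge0}\rho^{-2j}S^j(u,\cdot).$$
Since $\sigma S\le\rho^2\sigma$, Jensen's inequality gives
$$\int|Sh|^2d\sigma\le\int|h|^2\,d(\sigma S)\le\rho^2\int|h|^2d\sigma.$$
Thus $S$ has norm at most $\rho$ on $L^2(\sigma)$. The term $j=0$ shows $\|f\|_\sigma\ge1/2$, so
$$\|Mf-\zeta f\|_\sigma\le C_\rho\delta\|f\|_\sigma,\qquad C_\rho=2(1-\rho^{-2})^{-1/2}.\tag{5}$$

Regard $L^2(\sigma)$ as a real Hilbert space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Angles between nonzero vectors obey the triangle inequality. Also, $\|h'-h\|_\sigma\le s\|h\|_\sigma$ with $s<1$ implies $\angle(h,h')\le\arcsin s$.

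The unit vector $e^{tS}f/\|e^{tS}f\|_\sigma$ moves with speed at most $\rho$. Hence $\angle(f,Pf)\le\rho\eta$. The operator $D$ differs from $\frac{d_++d_-}2I$ by at most $\frac{d_+-d_-}2$ in norm. Hence $\angle(Pf,Mf)\le\beta$. Together with (5), this yields
$$|\arg\zeta|=\angle(f,\zeta f)\le\rho\eta+\beta+\arcsin(C_\rho\delta/|\zeta|).$$
Letting $\delta\to0$ and then $\rho\to1$ proves $\zeta\in\mathcal A$.

Next let $\eta\le1$, and rescale so that $\|f\|_\sigma=1$. By Sz.-Nagy's dilation theorem [17], there is a probability measure on the unit circle whose $j$th moment is $\langle(S/\rho)^jf,f\rangle$ for all $j\ge0$. Therefore $\langle Pf,f\rangle$ lies in the convex hull of $\{e^{\eta(\rho\xi-1)}:|\xi|\le1\}$. By (5),
$$\big|\langle Pf,f\rangle-\zeta\langle D^{-1}f,f\rangle\big|\le C_\rho\delta/d_-,\qquad \langle D^{-1}f,f\rangle\in[1/d_+,1/d_-].$$
In the same limit, $\zeta$ is a number in $[d_-,d_+]$ times a point in the convex hull of $\{\varphi(\xi):|\xi|\le1\}$, where $\varphi(\xi)=e^{\eta(\xi-1)}$. This image is already convex, by the classical criterion $\operatorname{Re}(1+\xi\varphi''/\varphi')=1+\eta\operatorname{Re}\xi>0$ on the open disc. So $\zeta\in\Omega_0$.

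Finally, let $d_-=d_+$ and $\zeta\notin\Omega_0$. Then $(d_+\varphi-\zeta)^{-1}$ is analytic near the closed unit disc and has absolutely summable Taylor coefficients. Substituting $S$ bounds $\|(M-\zeta)^{-1}\|$ uniformly in $S$, so $\zeta\notin\Omega$. ∎

**Lemma 2.** *Let $L$ be a compact subset of $\{|\zeta|<R\}$ whose interior contains $\widehat\Omega$. There is a constant $C_L$ such that $\|G(M)\|\le C_L\sup_L|G|$ for every admissible $M$ and every $G$ analytic on $\{|\zeta|<R\}$.*

*Proof.* Boundary points of the spectrum of $M$ are approximate eigenvalues, so they lie in $\Omega$. The complement of $\widehat\Omega$ is connected and unbounded, and it misses this boundary. It therefore lies in the resolvent set, and there $\|(\zeta-M)^{-1}\|\le1/\lambda(\zeta)$.

Fix a cycle in $\operatorname{int}L\setminus\widehat\Omega$ that winds once around each point of $\widehat\Omega$. On this cycle, $\lambda$ has a positive minimum. The claim follows from $G(M)=\frac1{2\pi i}\oint G(\zeta)(\zeta-M)^{-1}d\zeta$. ∎

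### A.2 Proof of Theorems

**Theorem 1, part 1.** Since $\eta+\beta<\pi$, the annular sector $\mathcal A$ misses $(-\infty,0]$ and has connected complement. By Lemma 1, it contains $\widehat\Omega$. Let $L$ be a slightly larger closed annular sector inside $\{|\zeta|<R\}$ with the same two properties, symmetric about the real axis.

By Runge's theorem, polynomials approximate $1/\zeta$ uniformly on $L$. Hence some polynomial $G=1-\zeta p(\zeta)$ satisfies $|G|\le1/2$ on $L$. Averaging $G(\zeta)$ with $\overline{G(\bar\zeta)}$ makes its coefficients real. For $F_K=G^{\lfloor K/\deg G\rfloor}$, Lemma 2 gives
$$\varepsilon(F_K)\le C_L2^{-\lfloor K/\deg G\rfloor}.$$

Two models with the same data law share the value of $\mathbb E_{x,z}[W(Y-c)]$. Applying (3) to both with $c=\mu'$ gives $o_-|\mu-\mu'|\le2\varepsilon(F_K)/d_-$. Equation (1) transfers this bound to $\nu$, and letting $K\to\infty$ gives identification.

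To verify (4), note that $P-e^{-\eta}I$ has norm $1-e^{-\eta}$. Thus, for $\|f\|\le1$,
$$|(d_+-M)f(u)|\le d_+-d(u)e^{-\eta}+d(u)(1-e^{-\eta})\le d_+-d_-(2e^{-\eta}-1).$$

**Theorem 1, part 2.** Note that $\cos\beta=2\sqrt{d_-d_+}/(d_-+d_+)$. For $\psi\in[-\pi,\pi]$, define
$$q=q(\psi)=\arccos(\cos\beta\cos\psi),\qquad \zeta(\psi)=\sqrt{d_-d_+}\,e^{-q+i\psi}.$$
The hidden state is $(\psi,j)$ with $j\in\mathbb Z_4$. The type $\psi$ never changes. The position $j$ starts at 0 and advances by one at rate $q\le\pi-\beta\le\eta$. Set $d=d_+$ for even $j$ and $d=d_-$ for odd $j$. Then A1–A3 hold.

For fixed $\psi$, consider functions of $j$ of the form $(f_0,f_1,-f_0,-f_1)$. The operator $M$ acts on $(f_0,f_1)$ as
$$e^{-q}\begin{pmatrix}d_+\cos q&d_+\sin q\\-d_-\sin q&d_-\cos q\end{pmatrix}.$$
The trace is $2e^{-q}\sqrt{d_-d_+}\cos\psi$ and the determinant is $e^{-2q}d_-d_+$. So $\zeta(\psi)$ is an eigenvalue. If $\sin q\ne0$, the first row gives the eigenvector
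$$f_0=1,\qquad f_1=\frac{\sqrt{d_-/d_+}\,e^{i\psi}-\cos q}{\sin q}.$$
Expanding $|f_1|^2$ and using $2\sqrt{d_-/d_+}\cos\psi=(1+d_-/d_+)\cos q$ gives $|f_1|^2=d_-/d_+$. If $\sin q=0$, then $d_-=d_+$ and the matrix is scalar, so we take $(f_0,f_1)=(1,0)$. We obtain a function $f$ on the whole state space with
$$Mf=\zeta(\psi)f,\qquad |f|\le1,\qquad f(U_0)=1.$$

The curve $\psi\mapsto\zeta(\psi)$ is a closed polar graph around 0. Choose the law of $\psi$ so that $\zeta(\psi)$ is the point where Brownian motion from 0 first hits this curve. Optional stopping gives $\mathbb E\,\zeta(\psi)^k=0$ for all $k\ge1$.

For any $\mu\in[0,1]$, let the outcomes be Bernoulli with mean
$$m=\frac12+\Big(\mu-\frac12\Big)\frac{1-d_+}{1-d}\operatorname{Re}f.$$
This function takes values in $[0,1]$, and $m(U_0)=\mu$. Moreover, $g_{1/2}$ is a multiple of $\operatorname{Re}f$. By (2), $\mathbb E[\mathbb I_{N=k}(Y-\frac12)]$ is a multiple of $\operatorname{Re}\mathbb E\,\zeta(\psi)^k=0$. Hence $Y$ is a fair coin independent of $N$, and the law of $N$ does not involve $\mu$. Using this construction for every file gives the stated interval by (1).

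For finite $K$, we only need the vector $(\zeta(\psi)^k)_{k=1}^K\in\mathbb R^{2K}$ to have mean zero. By Carathéodory's theorem, $2K+1$ types suffice. ∎

**Theorem 2.** Apply (3) with $c=\hat\mu(x,z)$. For a remainder $r$ with $|r|\le\varepsilon(F)/d_-$,
$$\begin{aligned}\mathbb E(\Phi\mid X)-\nu(X)&=\mathbb E\Big[\mathbb I_{\ne a_1}\Big(\hat\mu-\mu+\frac{o(\mu-\hat\mu)+r}{\hat o}\Big)\,\Big|\,X\Big]\\&=\mathbb E\Big[\mathbb I_{\ne a_1}\frac{(\hat\mu-\mu)(\hat o-o)+r}{\hat o}\,\Big|\,X\Big].\end{aligned}$$
The first line uses (1), and the second collects terms. Call this bias $b(X)$. Cauchy–Schwarz and $\hat o\ge o_-$ give $b^2\lesssim e_\mu e_o+\varepsilon(F)^2$.

The second part of (3) gives $\operatorname{Var}(\Phi\mid X)\lesssim V(F)$. The $\Phi_i$ are conditionally independent, so the variance of $\hat\nu(x)$ is $\lesssim V(F)\sum_i\ell_i^2$. Its bias is
$$\sum_i\ell_i\nu(X_i)-\nu(x)+\sum_i\ell_ib(X_i).$$
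The inequality $(\sum_i\ell_ib(X_i))^2\le(\sum_i|\ell_i|)\sum_i|\ell_i|b(X_i)^2$ completes the proof. ∎

**Theorem 3.** The claims about $\Omega_0$ are in Lemma 1. If $\eta\ge\eta^*$, the values $\mu=0$ and $\mu=1$ can be indistinguishable, so $\mathcal R_n\ge1/4$. The constant estimator $1/2$ attains this value.

From now on let $\eta<\eta^*$. The set $\Omega$ has nonempty interior and misses a neighborhood of $[-R,0]$, so $0<\gamma<1$. For another compact set $L$, write $\gamma_L$ for the probability defined like $\gamma$ with $L$ in place of $\Omega$.

*Upper bound.* Let $\Psi(c)=n^{-1}\sum_iW_i(Y_i-c)$. The clipped ratio $\hat\mu$ minimizes $|\Psi|$ over $[0,1]$; if $\sum_iW_i=0$, take $\hat\mu=1/2$. Put $e=\max_{c\in[0,1]}|\Psi(c)-o(\mu-c)|$. Then
$$o|\hat\mu-\mu|\le|\Psi(\hat\mu)|+e\le|\Psi(\mu)|+e\le2e.$$
The maximum defining $e$ is attained at $c=0$ or $c=1$. Hence (3) gives
$$\mathbb E(\hat\mu-\mu)^2\lesssim\varepsilon(F)^2+V(F)/n.\tag{6}$$

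Let $L\subset\{0<|\zeta|<R\}$ be a finite union of closed squares whose interior contains $\widehat\Omega$. Write
$$b_\xi(\zeta)=\frac{R(\zeta-\xi)}{R^2-\bar\xi\zeta},\qquad \Gamma(\zeta,\xi)=-\log|b_\xi(\zeta)|.$$
We use the equilibrium measure theorem [18]. It provides a finite measure $\tau$ on $L$ such that $\int\Gamma(\zeta,\xi)\,d\tau(\xi)$ is the probability of reaching $L$ from $\zeta$ before the circle. This potential equals 1 on $L$ and $1-\gamma_L$ at 0.

Put $t=\frac12\log n$. Choose finite lists of points $\xi_j\in L$ with $t^{-1}\sum_j\delta_{\xi_j}\to\tau$ weakly, and let $B=\prod_jb_{\xi_j}$. Then $|B|=1$ on the circle, and
$$|B(0)|=e^{-t(1-\gamma_L)+o(t)},\qquad \sup_L|B|\le e^{-t+o(t)}.$$
The first estimate holds because $\Gamma(0,\cdot)$ is continuous on $L$. For the second, bound $\Gamma$ below by the continuous kernel $\min(\Gamma,J)$. For fixed $J$, the discrete potentials converge uniformly on $L$. As $J\to\infty$, their limits increase uniformly to 1 by Dini's theorem.

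Thus $G=B/B(0)$ satisfies
$$G(0)=1,\qquad \sup_L|G|\le n^{-\gamma_L/2+o(1)},\qquad \sup_{|\zeta|=R}|G|\le n^{(1-\gamma_L)/2+o(1)}.$$
Truncate its Taylor series at degree $K=\lceil3\log n/\log(1/d_+)\rceil$. By Cauchy's estimates and $\|M^k\|\le R^{2k}$, this changes $G(M)$ by at most $n^{-1+o(1)}$.

Let $F$ be obtained by taking real parts of the remaining coefficients. Since $M$ is real, this does not increase the operator norm. Lemma 2 now bounds $\varepsilon(F)$, and Parseval's identity bounds $V(F)$. The right side of (6) is therefore at most $n^{-\gamma_L+o(1)}$.

A stopped path from 0 that avoids $\Omega$ stays a positive distance from $\widehat\Omega$. So $\gamma_L\to\gamma$ as $L$ shrinks to $\widehat\Omega$. Letting $L$ shrink sufficiently slowly with $n$ proves the upper bound.

*Lower bound.* Let $H=\{\zeta\in\Omega:|\operatorname{Im}\zeta|\ge h\}$ for a small $h>0$. The real points of $\Omega$ lie in $[d_-e^{-2\eta},d_+]$, and all but the two endpoints are interior to $\Omega_0$. Almost surely, a Brownian path that touches $\Omega$ therefore touches $\Omega\setminus\mathbb R$. Hence $\gamma_H\downarrow\gamma$ as $h\downarrow0$.

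It suffices to prove $\mathcal R_n\gtrsim n^{-\gamma_H}$ for each fixed $H$ with $\gamma_H<1$. Constants below may depend on $H$. Put $\delta=n^{-1/2}$.

*Step 1: a mixture with small moments.* Let $G(\zeta)=\sum_{k\ge0}G_k(\zeta/R)^k$ with $\sum_k|G_k|^2\le1$. We claim that
$$|G(0)|\le2\big(\sup\nolimits_H|G|\big)^{1-\gamma_H}.\tag{7}$$
By truncation, we may assume $G$ is a polynomial. Since $\log|G|$ is subharmonic, $\log|G(0)|$ is at most its mean at the point where Brownian motion first meets $H$ or the circle. The set $H$ contributes at most $(1-\gamma_H)\log\sup_H|G|$. On the circle, the hitting law has mass $\gamma_H$ and is dominated by the uniform law. By Jensen's inequality, it contributes at most $\frac{\gamma_H}2\log(1/\gamma_H)<\log2$. This proves (7).

Let $\mathcal C\subset\ell^2$ consist of the sequences $(\sum_jc_j(\zeta_j/R)^k)_{k\ge0}$, over finite sums with $\zeta_j\in H$ and complex $c_j$ satisfying $\sum_j|c_j|\le1$. This set is convex and balanced. We claim that $(\frac12\delta^{\gamma_H},0,0,\dots)$ is at distance at most $\delta$ from $\mathcal C$. Otherwise, separation gives a function $G$ as above with
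$$\tfrac12\delta^{\gamma_H}|G(0)|>y,\qquad y:=\delta+\sup\nolimits_H|G|.$$
By (7), this implies $\delta^{\gamma_H}>y^{\gamma_H}$, which contradicts $y\ge\delta$.

Take a point of $\mathcal C$ within distance $2\delta$. For large $n$, it gives nonzero $c_j$ with $\sum_j|c_j|\le1$ and
$$\operatorname{Re}\sum_jc_j\ge\tfrac14\delta^{\gamma_H},\qquad \sum_{k\ge1}d_+^{-k}\Big|\sum_jc_j\zeta_j^k\Big|^2\le4\delta^2.\tag{8}$$

*Step 2: a common initial review probability.* For each $\zeta\in H$, we construct an admissible $M$, a function $f$ and a state $u$ with
$$d(u)=d_+,\qquad f(u)=1,\qquad \|f\|\le C_H,\qquad \|Mf-\zeta f\|\le\delta.\tag{9}$$
Start from an approximate eigenfunction of norm 1 and a state $v$ with $|f(v)|\ge1/2$. Add a new state $u$ with $S(u,\cdot)=S(v,\cdot)$ and $d(u)=d_+$. Then $Pf(u)=Pf(v)+e^{-\eta}(f(u)-f(v))$. Set
$$f(u)=f(v)\,\frac{\zeta/d(v)-e^{-\eta}}{\zeta/d_+-e^{-\eta}}.$$
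With this choice, $Pf-\zeta f/d$ has the same value at $u$ as at $v$. The numerator and denominator both have modulus in $[h,1+1/d_-]$. Dividing by $f(u)$ gives (9), provided the initial approximation was accurate enough.

*Step 3: two hypotheses.* Take the disjoint union of the chains $(M_j,f_j,u_j)$ from Step 2 for the points $\zeta_j$. Add one absorbing state with $d=d_+$ and $m=1/2$. Start at $u_j$ with probability $|c_j|/2$, and otherwise in the absorbing state. Then A3 holds. Use Bernoulli outcomes, and on chain $j$ set
$$m_\pm=\frac12\pm\frac{\kappa}{1-d}\operatorname{Re}\frac{c_jf_j}{|c_j|},\qquad \kappa=\frac{1-d_+}{2C_H}.$$
These functions take values in $[0,1]$. By (8),
$$\mu_+-\mu_-=\frac\kappa{1-d_+}\operatorname{Re}\sum_jc_j\gtrsim\delta^{\gamma_H}.$$

The two models have the same law of $N$. By (2), their probabilities of $\{N=k,Y=1\}$ differ by $(\kappa/d_+)\operatorname{Re}\sum_jc_jM_j^kf_j(u_j)$. Telescoping (9) gives
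$$|M_j^kf_j(u_j)-\zeta_j^k|\le kd_+^{k-1}\delta.$$
The absorbing state gives each cell $\{N=k,Y=y\}$ probability at least $\frac14(1-d_+)d_+^{k-1}$. Hence, by (8), the divergence between single observations satisfies
$$\chi^2\lesssim\sum_{k\ge1}d_+^{-k}\Big(\Big|\sum_jc_j\zeta_j^k\Big|^2+k^2d_+^{2k}\delta^2\Big)\lesssim\frac1n.$$
The divergence between the $n$-fold products is therefore bounded. Le Cam's two-point bound [19, Theorem 2.2] then keeps the worst-case error probability of every test bounded away from zero. It follows that $\mathcal R_n\gtrsim(\mu_+-\mu_-)^2\gtrsim n^{-\gamma_H}$. ∎

**Proposition 4.** Write $P_s=e^{s\eta(S-I)}$, with $s=1$ in part (a). It suffices to find a real eigenfunction $g$ of $M$ with $\alpha P_sg=0$ and $\alpha[g/(1-d)]\ne0$. Indeed, take Bernoulli outcomes with $m_\pm=\frac12\pm\kappa g/(1-d)$ for a small $\kappa>0$. These models have different values of $\mu$. They have the same data law by the second line of (2), which does not use A3 and holds with $P_s$ in place of its first factor $P$.

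(a) Let $q=\min\{\eta,\log(d_+/d_-)\}$. Start with equal probabilities in states $u$ and $v$. The state $u$ has $d(u)=d_+$ and $g(u)=1$, and it jumps at rate $q$ to a third, absorbing state where $g=0$. The state $v$ is absorbing, with $d(v)=d_+e^{-q}$ and $g(v)=-e^{-q}$. Then $Mg=d_+e^{-q}g$ and $\alpha Pg=0$, while
$$2\alpha\Big[\frac g{1-d}\Big]=\frac1{1-d_+}-\frac{e^{-q}}{1-d_+e^{-q}}>0.$$

(b) Start with equal probabilities in states $u_1$ and $u_2$, both with $d=d_-$. The state $u_i$ jumps at rate $q_i\in(0,\eta]$ to its own absorbing state $v_i$, with $d(v_i)=d_+$. Define $f_i$, vanishing off chain $i$, by
$$f_i(u_i)=1,\qquad f_i(v_i)=1+\frac{d_+/d_--1}{1-e^{-q_i}}.$$
Then $Mf_i=d_+f_i$, and
$$y_i:=P_sf_i(u_i)=1+\Big(\frac{d_+}{d_-}-1\Big)\frac{1-e^{-sq_i}}{1-e^{-q_i}}.$$
The last fraction equals $s+\frac12s(1-s)q_i+O(q_i^2)$. Since $s\ne0,1$, we can choose the rates so that $y_1\ne y_2$. The function $g=f_1/y_1-f_2/y_2$ has the required properties. ∎
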